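\documentclass[aps,amsmath,amssymb,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsthm}
\usepackage{mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\me}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Spectra of sparse non-symmetric matrices with noisy entries\\ in almost linear time through message passing and flows}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The spectral density of a sparse symmetric matrix can be computed by local message passing. This fails for non-symmetric matrices, where a single entry may move every eigenvalue. We show that one global operation, minimum-cost flow, repairs the failure when the entries are slightly noisy. Take any complex $n\times n$ matrix with at most $dn$ nonzero entries, none smaller than $e^{-n}$ in modulus, and with Frobenius norm at most $\sqrt n$. Multiply the entries by independent uniform factors in $[1-\sigma,1+\sigma]$. We give a randomized algorithm that finds the eigenvalue distribution of the resulting matrix, within Wasserstein distance $\eps$, in time $n^{1+o(1)}(d/\eps\sigma)^{O(1)}$. It also finds the modulus of the determinant within a factor $e^{\eps n}$. Nothing is assumed about loops, maximum degree, normality or conditioning. The proof rests on a structural theorem: after a suitable scaling of rows and columns, the small singular values of such a matrix contribute little to its logarithmic determinant. Conversely, any algorithm for the spectral problem approximates unit-capacity maximum flows in directed graphs.
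\end{abstract}

\maketitle

\section{Introduction}

Computing the spectrum of a large sparse matrix is one of the main uses of message passing on networks. For symmetric matrices, the \textbf{KCN-method} \cite{cantwell,kirkley} takes short loops into account by exchanging messages between neighborhoods, and the \textbf{NIB-method} \cite{hacknib,hack} reduces the size of these neighborhoods. Local computation is known to suffice in this case. Polynomial expansions recover the spectral density on every network in nearly linear time \cite{weisse,cohensteiner,braverman}, and this was recently extended to normal matrices \cite{musco}.

Directed networks give matrices that are not normal. Hack \cite{hack} closes by asking for an extension to them, and expects that it will require fundamental changes. The usual tool is \textbf{Hermitization} \cite{girko,rogers,metz}. The eigenvalue distribution of $A$ is determined by $\log|\det M|$ for $M=z-A$, and one replaces this quantity with
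\begin{equation}
\label{eq:herm}
\tfrac12\log\det(\eta^2+MM^\dagger)
\end{equation}
for a small resolution $\eta>0$. Message passing can compute \eqref{eq:herm}, but the replacement can be wrong. A directed cycle and a directed path have almost the same value of \eqref{eq:herm}, although the eigenvalues lie on the unit circle in the first case and at the origin in the second. Algorithms with guarantees for general non-normal matrices rely on dense linear algebra, at about the cost of matrix multiplication \cite{banks}. We know of no earlier algorithm that is subquadratic on general sparse directed networks, with or without noise on the edge weights.

Here we give one that is almost linear when the weights are noisy. We call it \textbf{scaled message passing} (SMP). It applies \eqref{eq:herm} to a copy of $M$ whose rows and columns have been rescaled, and it finds the scaling by alternating message passing with minimum-cost flows.

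\subsection{Contribution}

The first three results concern sparse matrices whose nonzero entries carry independent relative noise of size $\sigma$. The network itself is arbitrary.
\begin{itemize}
\item We compute the eigenvalue distribution in almost linear time, with polynomial dependence on the average degree, the accuracy and $1/\sigma$ (Theorem \ref{thm:spectrum}, proved in Section \ref{sec:spectrum}).
\item We compute the modulus of the determinant within a factor $e^{\eps n}$ in the same time (Theorem \ref{thm:det}, proved in Section \ref{sec:det}).
\item We prove that Hermitization is valid after a diagonal scaling, at a resolution that does not depend on $n$ (Theorem \ref{thm:scaling} in Section \ref{sec:scaling}).
\item We show that the spectral problem contains the approximation of directed unit-capacity maximum flow (Theorem \ref{thm:converse} in Section \ref{sec:limits}).
\end{itemize}

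\section{Target problems}
\label{sec:target}

\subsection{Noisy sparse matrices}

Let $A^0$ be a complex $n\times n$ matrix. Its \textbf{pattern} $\me$ consists of the diagonal positions and the positions of the nonzero entries. We write $m\equiv|\me|$, and we call $A^0$ \textbf{$d$-sparse} if $m\le dn$ and every nonzero entry has modulus in $[e^{-n},e^n]$. The last condition only serves to bound the size of the numbers in the flow problems.

Let $0<\sigma\le1/2$. A \textbf{$\sigma$-perturbation} of $A^0$ is a random matrix
\begin{equation}
\label{eq:noise}
A_{ij}=A^0_{ij}(1+\sigma\xi_{ij}),
\end{equation}
where the $\xi_{ij}$ are independent, lie in $[-1,1]$, and have densities bounded by $1$. This is the relative perturbation model of smoothed analysis \cite{spielman}. It keeps the network and the sign or phase of every weight.

Running times count arithmetic operations, including exponentials, logarithms and rounding. Exponents written as $O(1)$ are absolute constants. We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm and $|M|$ for the matrix of moduli of the entries.

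\subsection{Matrix spectra}

The \textbf{eigenvalue distribution} of $A$ is $\mu_A\equiv n^{-1}\sum_i\delta_{\lambda_i}$, with eigenvalues counted by algebraic multiplicity. We measure errors in the \textbf{Wasserstein distance} $W_1$, that is, by the largest discrepancy in the integral of a $1$-Lipschitz function on $\mathbb C$.

\begin{theorem}
\label{thm:spectrum}
There is a randomized algorithm with the following property. Let $A^0$ be $d$-sparse with $\|A^0\|_F^2\le n$, let $A$ be a $\sigma$-perturbation of $A^0$, and let $0<\eps\le1/2$. Given $A$, $\sigma$ and $\eps$, the algorithm runs in time
\begin{equation}
\label{eq:time}
n^{1+o(1)}\Bigl(\frac{d}{\eps\sigma}\Bigr)^{O(1)}
\end{equation}
and returns a probability measure $\hat\mu$. With probability at least $1-1/n$ over the noise and the algorithm, $W_1(\hat\mu,\mu_A)\le\eps$.
\end{theorem}

The guarantee concerns $\mu_A$ and not $\mu_{A^0}$. If the input has no noise, the algorithm can add it. The output is then close to the spectrum of a matrix with the same pattern whose entries have relative error at most $\sigma$. Section \ref{sec:limits} shows that the two spectra may differ.

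\subsection{Determinants}

In the sense of distributions,
\begin{equation}
\label{eq:girko}
\mu_A=\frac1{2\pi}\Delta U,\qquad U(z)\equiv\frac1n\log|\det(z-A)|.
\end{equation}
The main task is therefore to compute determinants.

\begin{theorem}
\label{thm:det}
Let $A$ be a $\sigma$-perturbation of a $d$-sparse matrix and let $0<\eps\le1/2$. There is a randomized algorithm running in time \eqref{eq:time} that, with probability at least $1-1/n$, either correctly reports $\det A=0$ or returns $\log|\det A|$ with additive error at most $\eps n$.
\end{theorem}

The noise does not make these matrices well conditioned. A bidiagonal matrix with entries $1$ and $10$ keeps an exponentially small singular value under \eqref{eq:noise}; compare \cite{sankar}.

\section{Hermitization after scaling}
\label{sec:scaling}

The next theorem says that diagonal scalings are the only correction that \eqref{eq:herm} needs.

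\begin{theorem}
\label{thm:scaling}
Let $M$ be an $n\times n$ matrix whose pattern has $m\le dn$ positions. Suppose that its diagonal entries are fixed and nonzero, and that its other entries have the form \eqref{eq:noise}. Let $0<\eps\le1/2$ and
\begin{equation}
\label{eq:eta}
\eta\equiv2^{-13}\sigma(\eps/d)^{5/2}.
\end{equation}
Then $M$ is almost surely invertible. With probability at least $1-e^{-\eps n/4}$, there are positive diagonal matrices $R$ and $C$ such that $N=RMC$ satisfies
\begin{equation}
\label{eq:tame}
\bigl\||N|\bigr\|\le1\qquad\text{and}\qquad
\tfrac12\log\det(\eta^2+NN^\dagger)\le\log|\det N|+\eps n.
\end{equation}
\end{theorem}

We call a matrix that has a scaling satisfying \eqref{eq:tame} \textbf{$(\eta,\eps)$-tame}. The proof combines a deterministic inequality with a moment bound.

\subsection{From principal minors to singular values}

The following inequality is of the type proved in \cite{anari,straszak}, and we use the induction of Gurvits \cite{gurvits}. What matters for us is that the loss per index can be made close to one.

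\begin{lemma}
\label{lem:capacity}
Let $\Gamma$ be a complex $m\times m$ matrix with principal submatrices $\Gamma_S$, and let $\rho,\delta>0$. Then
\begin{equation*}
\inf_D\ \det\bigl(1+\rho\delta\,(D\Gamma D^{-1})(D\Gamma D^{-1})^\dagger\bigr)
\le(1+\rho)^m\sum_S\delta^{|S|}|\det\Gamma_S|^2,
\end{equation*}
where $D$ ranges over positive diagonal matrices.
\end{lemma}

\begin{proof}
A real polynomial is \textbf{stable} if it is identically zero or has no zero with all variables in the open upper half-plane. Stability is preserved by positive rescaling of variables, identification of variables, differentiation, and substitution of real values \cite[Lemma 2.4]{wagner}. By the Cauchy--Binet formula,
\begin{equation*}
P_0(x,y)\equiv\det\bigl(\diag(x)+\Gamma\diag(y)\Gamma^\dagger\bigr)
=\sum_{|I|=|J|}|\det\Gamma_{I,J}|^2\prod_{i\notin I}x_i\prod_{j\in J}y_j.
\end{equation*}
This polynomial is stable, because the matrix has positive definite imaginary part when all variables are in the upper half-plane.

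For $k=1,\dots,m$, write $P_{k-1}=p_{00}+p_{10}x_k+p_{01}y_k+p_{11}x_ky_k$ and put $P_k\equiv p_{10}+\delta p_{01}$. We obtain $P_k$ by substituting $(x_k,y_k)=(t,\delta t)$ and differentiating at $t=0$. Hence every $P_k$ is stable with nonnegative coefficients, and $P_m=\sum_S\delta^{|S|}|\det\Gamma_S|^2$.

Give positive values to the variables of index larger than $k$. Then $p_{00}p_{11}\le p_{10}p_{01}$. Otherwise, $x\mapsto-(p_{00}+p_{10}x)/(p_{01}+p_{11}x)$ would preserve the upper half-plane and produce a forbidden zero. Setting $(x_k,y_k)=(t_k,\rho\delta t_k)$, we get
\begin{equation*}
\inf_{t_k>0}\frac{P_{k-1}}{t_k}
=p_{10}+\rho\delta p_{01}+2\sqrt{\rho\delta p_{00}p_{11}}
\le\bigl(\sqrt{p_{10}}+\sqrt{\rho\delta p_{01}}\bigr)^2\le(1+\rho)P_k.
\end{equation*}
Applying this for $k=1,\dots,m$ gives $\inf_tP_0(t,\rho\delta t)/\prod_kt_k\le(1+\rho)^mP_m$. This is the claim, with $D=\diag(t)^{-1/2}$.
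\end{proof}

\subsection{Fractional moments}

Put $\kappa\equiv4/\sqrt\sigma$. The factor $1+\sigma\xi$ is real, is at most $3/2$, and has density at most $1/\sigma$. Hence every nonzero entry $X$ of the form \eqref{eq:noise} satisfies
\begin{equation}
\label{eq:kappa}
\sup_{c\in\mathbb C}\E\Bigl|\frac X{X-c}\Bigr|^{1/2}
\le\sqrt{\frac32}\,\frac2\sigma\int_0^{\sigma/2}\frac{dt}{\sqrt t}\le\kappa.
\end{equation}
We use this bound one variable at a time, as in the fractional moment method \cite{aizenman}. Write $\mathcal D_e\equiv X_e\,\partial/\partial X_e$ and $\mathcal D_S\equiv\prod_{e\in S}\mathcal D_e$.

\begin{lemma}
\label{lem:moment}
Let $q$ be a nonzero polynomial of degree at most one in each variable. Evaluate it at independent random variables $X_e$ that have no atoms and satisfy \eqref{eq:kappa}. Then $q\ne0$ almost surely, and $\E|\mathcal D_Sq/q|^{1/2}\le\kappa^{|S|}$ for every set $S$ of variables.
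\end{lemma}

\begin{proof}
The first claim follows from the absence of atoms, by induction on the number of variables. For the second, we may assume that $S$ is nonempty and that $\mathcal D_Sq$ is not the zero polynomial. Take $e\in S$ and let $q'=\partial q/\partial X_e$. Almost surely $q'\ne0$ and $q=(X_e-c)q'$, where $c$ and $q'$ do not depend on $X_e$. Thus
\begin{equation*}
\frac{\mathcal D_Sq}q=\frac{X_e}{X_e-c}\cdot\frac{\mathcal D_{S\setminus\{e\}}q'}{q'}.
\end{equation*}
Integrate over $X_e$ and use induction on $|S|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scaling}}

As a polynomial in the off-diagonal entries, $\det M$ has a nonzero constant term. So $G\equiv M^{-1}$ exists almost surely. For $e\in\me$, let $i(e)$ be its row and $j(e)$ its column. We apply Lemma \ref{lem:capacity} to a matrix indexed by the pattern,
\begin{equation*}
\Gamma_{ef}\equiv M_e\,G_{j(e)\,i(f)},\qquad e,f\in\me.
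\end{equation*}

\emph{The principal minors.} If every $M_e$ is multiplied by $1+t_e$, then $\det M$ is multiplied by $\det(1+\diag(t)\Gamma)$. Comparing coefficients gives
\begin{equation*}
\det\Gamma_S=\frac{\mathcal D_S\det M}{\det M},
\end{equation*}
where all entries in the pattern are treated as variables. This vanishes if two positions of $S$ share a row, so assume that they do not.

Every $\mathcal D_S\det M$ is homogeneous of degree one in each row. On such polynomials, $\mathcal D_{ii}=1-\sum_{j\ne i}\mathcal D_{ij}$. We use this identity for each diagonal position of $S$ and expand. Lemma \ref{lem:moment} and the subadditivity of the square root give
\begin{equation*}
\E|\det\Gamma_S|^{1/2}\le\prod_{e\in S}\kappa_e.
\end{equation*}
Here $\kappa_e=\kappa$ off the diagonal, and $\kappa_{ii}=1+\kappa d_i$, where $d_i$ counts the off-diagonal positions in row $i$. In particular, $\sum_e\kappa_e\le2\kappa m$.

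Let $Z\equiv\sum_S\delta^{|S|}|\det\Gamma_S|^2$ with $\delta^{1/4}\equiv\eps/(16\kappa d)$. Then
\begin{equation*}
\E Z^{1/4}\le\prod_e(1+\delta^{1/4}\kappa_e)\le e^{\eps n/8}.
\end{equation*}
By Markov's inequality, $\log Z\le3\eps n/2$ with probability at least $1-e^{-\eps n/4}$. Take $\rho\equiv\eps/(2d)$, so that $(1+\rho)^m<e^{\eps n/2}$ and $\eta^2\le\rho\delta$. On the event above, Lemma \ref{lem:capacity} provides $D$ with
\begin{equation}
\label{eq:gamma}
\log\det\bigl(1+\eta^2(D\Gamma D^{-1})(D\Gamma D^{-1})^\dagger\bigr)\le2\eps n.
\end{equation}

\emph{The scaling.} Define positive numbers $u_j,v_i$ and a matrix $N$ by
\begin{equation*}
u_j^2\equiv\sum_{e:\,j(e)=j}D_e^2|M_e|^2,\qquad
v_i^2\equiv\sum_{e:\,i(e)=i}D_e^{-2},\qquad
N\equiv\diag(v)^{-1}M\diag(u)^{-1}.
\end{equation*}
We have $D\Gamma D^{-1}=PGQ$, where $P_{ej}=D_eM_e\mathbf 1_{j=j(e)}$ and $Q_{if}=D_f^{-1}\mathbf 1_{i=i(f)}$. The columns of $P$ are orthogonal with norms $u_j$, and the rows of $Q$ are orthogonal with norms $v_i$. So the nonzero singular values of $D\Gamma D^{-1}$ are those of $\diag(u)G\diag(v)=N^{-1}$. Thus \eqref{eq:gamma} is the second part of \eqref{eq:tame}.

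For the first part, let $p$ and $q$ be nonnegative vectors. The Cauchy--Schwarz inequality gives
\begin{equation*}
\sum_{e=(i,j)}p_i|N_e|q_j
=\sum_{e=(i,j)}\frac{p_i}{D_ev_i}\cdot\frac{D_e|M_e|q_j}{u_j}\le\|p\|_2\|q\|_2.
\end{equation*}
This completes the proof. \qed

\medskip
Only independence, the absence of atoms and \eqref{eq:kappa} were used. Theorem \ref{thm:scaling} therefore also holds, with $\sigma$ replaced by an absolute constant, for centered Gaussian weights with arbitrary variances and for weights with independent uniform phases.

\section{The SMP-method}
\label{sec:method}

The proof of Theorem \ref{thm:scaling} uses $M^{-1}$, so it does not give a fast way of finding the scaling. We now set up a convex problem for this purpose.

In this section and in Proposition \ref{prop:smp}, $M$ is a fixed matrix with nonzero diagonal and pattern $\me$, and $W\equiv\max_{e\in\me}\bigl|\log|M_e|\bigr|\le2n$. The \textbf{marginals} of a vector in $\mathbb R^\me$ are its row sums and column sums. We write $\iota\in\mathbb R^\me$ for the indicator of the diagonal.

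Given $0<\eps\le1/2$ and $0<\eta\le1$, we set
\begin{equation}
\label{eq:param}
B\equiv\frac2{\eps\eta},\qquad\gamma\equiv\frac\eps{32B^2},\qquad\Lambda\equiv W+\log\frac{4B}\tau.
\end{equation}
Here $1/\tau$ is an integer of size $(nB)^{O(1)}$, chosen so that
\begin{equation}
\label{eq:tau}
8\tau mn\Lambda\le\gamma.
\end{equation}

\subsection{The potential}

A \textbf{scaling} is a vector $x=(a,b)\in\mathbb R^n\times\mathbb R^n$. For $e=(i,j)\in\me$, put
\begin{equation*}
\theta_e(x)\equiv a_i+b_j,\qquad N_e(x)\equiv M_e\exp\theta_e(x),\qquad w_e(x)\equiv|N_e(x)|.
\end{equation*}
Note that $\ip f{\theta(x)}$ depends on $f\in\mathbb R^\me$ only through its marginals. We define
\begin{equation*}
F\equiv\tfrac12\log\det(1+NN^\dagger),\qquad
\ell\equiv\ip\iota\theta,\qquad
\Psi\equiv\sum_ew_e,\qquad
\Phi\equiv F-\ell+\eps\eta\Psi.
\end{equation*}
Since $\log|\det N|=\log|\det M|+\ell$, every scaling satisfies
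\begin{equation}
\label{eq:upper}
\Phi(x)\ge\log|\det M|.
\end{equation}
The method approximately minimizes $\Phi$.

Let $K\equiv(1+NN^\dagger)^{-1}N$, so that $\|K\|\le1/2$. The differential of $F$ is $\re\sum_eK_e\,d\overline{N_e}$. Hence
\begin{equation}
\label{eq:lip}
|F(N')-F(N)|\le\tfrac12\sum_e|N'_e-N_e|,\qquad\text{and so}\qquad0\le F\le\Psi/2.
\end{equation}
We call $J_e\equiv\re(K_e\overline{N_e})$ the \textbf{current} on $e$. It satisfies $|J_e|\le w_e/2$. Its marginals are the diagonal entries of the positive semidefinite matrices $KN^\dagger$ and $N^\dagger K$, so they are nonnegative. The gradient of $\Phi$ is represented by
\begin{equation*}
g\equiv J+\eps\eta w-\iota.
\end{equation*}

With $\varphi(u)\equiv e^u-1-u\ge0$, the Bregman divergence of $\Psi$ is
\begin{equation*}
\mathcal B(x',x)\equiv\Psi(x')-\Psi(x)-\ip{w(x)}{\theta(x')-\theta(x)}
=\sum_ew_e(x)\,\varphi\bigl(\theta_e(x')-\theta_e(x)\bigr).
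\end{equation*}
Since $|u|\le\varphi(u)+1$ for all real $u$,
\begin{equation}
\label{eq:l1}
\sum_ew_e(x)|\theta_e(x')-\theta_e(x)|\le\mathcal B(x',x)+\Psi(x).
\end{equation}

\begin{lemma}
\label{lem:smooth}
For all scalings $x$ and $x'$, the quantity
\begin{equation*}
\Phi(x')-\Phi(x)-\ip{g(x)}{\theta(x')-\theta(x)}
\end{equation*}
is nonnegative. If all entries of $w(x)$ and $w(x')$ are at most $B$, it is at most $(B+1)\mathcal B(x',x)$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det(1+NN^\dagger)$ is the sum of the squared moduli of all minors of $N$. This is a nonnegative combination of exponentials of linear functions of $x$. So $F$ is convex, and hence so is $\Phi$. This proves the first claim.

Let $u=\theta(x')-\theta(x)$, and use primes for quantities at $x'$. The concavity of $\log\det$ gives
\begin{align*}
F'-F&\le\tfrac12\tr\bigl[(1+NN^\dagger)^{-1}(N'N'^\dagger-NN^\dagger)\bigr]\\
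&\le\sum_eJ_e\bigl(u_e+\varphi(u_e)\bigr)+\tfrac12\sum_e(w'_e-w_e)^2.
\end{align*}
We have $\sum_eJ_e\varphi(u_e)\le\mathcal B(x',x)/2$. Moreover, $w_e\varphi(u_e)=w'_e-w_e+w_e\log(w_e/w'_e)$. As a function of $w_e\in(0,B]$, this has a double zero at $w'_e$ and second derivative at least $1/B$. It is therefore at least $(w'_e-w_e)^2/(2B)$. Finally, the term $\eps\eta\Psi$ contributes $\eps\eta\mathcal B(x',x)\le\mathcal B(x',x)/2$.
\end{proof}

\subsection{The local step}

Up to sign, $K$ is an off-diagonal block of the resolvent of the Hermitian matrix $\bigl(\begin{smallmatrix}0&N\\N^\dagger&0\end{smallmatrix}\bigr)$ at the point $\mathrm i$. Resolvents at a fixed distance from the real axis are what the KCN and NIB methods compute. We use an expansion in walks with random probes \cite{hutchinson}, because it has an error bound on every network.

\begin{lemma}
\label{lem:local}
Suppose that the marginals of $w(x)$ are at most $B$. With failure probability at most $p$, one can compute all $K_e$, $e\in\me$, within $\gamma$, and $F(x)$ within $\gamma n$, in time $mB^{O(1)}\log(2n/p)$.
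\end{lemma}

\begin{proof}
The bound on the marginals gives $\|N\|\le B$. So the matrix $Q\equiv(B^2-NN^\dagger)/(1+B^2)$ has its spectrum in $[0,B^2/(1+B^2)]$, and
\begin{equation*}
K=\frac1{1+B^2}\sum_{k\ge0}Q^kN,\qquad
2F=n\log(1+B^2)-\tr\sum_{k\ge1}\frac{Q^k}k.
\end{equation*}
Truncate both series after $O(B^2\log(B/\gamma))$ terms. This changes $K$ by at most $\gamma/2$ in norm and $F$ by at most $\gamma n/2$. Let $\tilde K$ be the truncation of $K$, and let $P$ be that of $\sum_kQ^k/k$.

Let $v$ be a vector of independent uniform signs. Then $(\tilde Kv)_iv_j-\tilde K_{ij}=\sum_{l\ne j}\tilde K_{il}v_lv_j$ is a sum of independent signs whose coefficients have Euclidean norm at most $1$. Also, $v^TPv$ has mean $\tr P$ and lies in $[0,n\log(1+B^2)]$. By Hoeffding's inequality, it is enough to average over $B^{O(1)}\log(2n/p)$ vectors. Each vector needs $B^{O(1)}$ multiplications by $N$ or $N^\dagger$.
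\end{proof}

Each multiplication is one round of messages along the edges, so the number of rounds does not depend on $n$.

\subsection{The global step}

The global step finds a scaling with approximately prescribed marginals. We use two known results, for directed graphs with $m'$ arcs and integer data bounded in absolute value by $L$. A minimum-cost flow can be found in time $m'^{\,1+o(1)}\log^2L$ \cite{chen}. If there is no negative cycle, single-source shortest paths can be found in time $m'(\log m')^{O(1)}\log L$ \cite{bernstein}. Both algorithms succeed with high probability, which repetition amplifies.

The connection between matrix scaling and flows is known \cite{chen}. We give a direct reduction, because we need an error bound on every edge.

\begin{lemma}
\label{lem:global}
Let $y\in\mathbb R^\me$ have marginals at most $B$, and let its entries be nonnegative integer multiples of $\tau$. In time $m^{1+o(1)}B^{O(1)}$ one can find, with high probability, a scaling $x$ and a vector $f$ with the same marginals as $y$ such that
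\begin{equation}
\label{eq:global}
0\le w_e(x)-f_e\le2\gamma w_e(x)+\tau,\qquad|\theta_e(x)|\le2n\Lambda\qquad\text{for all }e\in\me.
\end{equation}
\end{lemma}

\begin{proof}
Let $k_0=0$, $k_1=1$ and $k_{l+1}=\lceil(1+\gamma)k_l\rceil$ for $l\ge1$. Stop at the first index $p$ with $k_p>B/\tau$, so that $p=O(\gamma^{-1}\log(B/\tau))$.

Build a network with one node for each row and one for each column. For $e=(i,j)$ and $1\le l\le p$, add an arc from row $i$ to column $j$. Its capacity is $k_l-k_{l-1}$, and its cost $c_{e,l}$ is $\log(\tau k_l/|M_e|)$ rounded up to a multiple of $\gamma$. Thus the costs are integers in units of $\gamma$, and $|c_{e,l}|\le\Lambda$. The supplies and demands are the marginals of $y/\tau$. The problem is feasible, since $y/\tau$ gives a solution.

Compute a minimum-cost flow, and let $f_e/\tau$ be the total flow on the arcs of $e$. Since $c_{e,l}$ is nondecreasing in $l$, we may assume that these arcs are filled in order. The residual graph has no negative cycle. Let $\pi$ be the distances in it from a new source joined to all nodes at cost zero. They lie in $[-2n\Lambda,0]$. Put $a_i=-\pi_i$ on rows and $b_j=\pi_j$ on columns. Then $|\theta_e|\le2n\Lambda$. Moreover, $\theta_e\le c_{e,l}$ if arc $l$ is not full, and $\theta_e\ge c_{e,l}$ if it carries flow.

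If $f_e>0$, the last arc that carries flow has $\tau k_l\ge f_e$. So $w_e\ge f_e$ in all cases. Since $f_e\le B<\tau k_p$, some arc is not full, and the first such arc has $\tau k_l\le(1+\gamma)f_e+\tau$. So $w_e\le e^\gamma((1+\gamma)f_e+\tau)$, which implies $f_e\ge(1-2\gamma)w_e-\tau$.
\end{proof}

\subsection{The iteration}

The SMP-method starts from the scaling $x_0$ that Lemma \ref{lem:global} returns for $y=\iota$. For $0\le t<T\equiv\lceil1/\gamma\rceil$, it does the following:
\begin{itemize}
\item It runs the local step at $x_t$, which gives currents $\hat J$ with $|\hat J_e-J_e|\le\gamma w_e(x_t)$.
\item It forms the vector
\begin{equation}
\label{eq:update}
\Bigl(1-\frac1{B^2}\Bigr)w(x_t)+\frac{\iota-\hat J}{2B}
\end{equation}
and rounds its entries down to multiples of $\tau$. We call the result $y^t$.
\item It runs the global step on $y^t$, which gives $x_{t+1}$.
\end{itemize}
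The output is the smallest of the estimates of $\Phi(x_0),\dots,\Phi(x_T)$ provided by Lemma \ref{lem:local}.

The vector \eqref{eq:update} is nonnegative, because $|\hat J_e|\le w_e$ and $B\ge4$. With exact currents it would be $\bar y^t\equiv w(x_t)-g(x_t)/(2B)$, and
\begin{equation}
\label{eq:yerror}
|y^t_e-\bar y^t_e|\le\gamma w_e(x_t)+\tau.
\end{equation}
The iteration is thus an inexact mirror descent with mirror map $\Psi$.

\section{Determinants via the SMP-method}
\label{sec:det}

\subsection{Tame matrices}

\begin{proposition}
\label{prop:smp}
Let $M$ be as in Section \ref{sec:method}, and suppose that it is $(\eta,\eps)$-tame. The SMP-method runs in time $m^{1+o(1)}(\eps\eta)^{-O(1)}$ and, with probability at least $1-n^{-3}$, returns $\log|\det M|$ with additive error at most $5\eps n$.
\end{proposition}

We follow the analysis of mirror descent under relative smoothness \cite{bauschke,lu}. The additional difficulty is that a good scaling may change entries by exponentially large factors, while the currents are only known to a precision that does not depend on $n$. Inequality \eqref{eq:l1} lets us charge the resulting errors to the Bregman divergence.

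\begin{proof}
There are $B^{O(1)}$ calls to Lemmas \ref{lem:local} and \ref{lem:global}. At the cost of a logarithmic factor, all of them succeed with probability at least $1-n^{-3}$, and we assume that they do. We write $w^t$ and $\theta^t$ for the values at $x_t$. By \eqref{eq:upper}, it suffices to find $t\le T$ with
\begin{equation}
\label{eq:goal}
\Phi(x_t)\le\log|\det M|+4\eps n.
\end{equation}

\emph{Step 1: the marginals stay below $B$.} By \eqref{eq:tau}, $\tau m\le\gamma$. So the marginals of $w^0$ are at most $(1+\gamma)/(1-2\gamma)\le B$. Suppose that those of $w^t$ are at most $B$. Since $J$ has nonnegative marginals, those of $\bar y^t$ are at most $B-1/(2B)$. By \eqref{eq:yerror}, those of $y^t$ are at most $B-1/(2B)+\gamma B+\gamma\le B$. By \eqref{eq:global}, those of $w^{t+1}$ are at most
\begin{equation*}
\frac{B-1/(2B)+\gamma B+2\gamma}{1-2\gamma}\le B.
\end{equation*}
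Hence both lemmas apply throughout, and $\Psi(x_t)\le Bn$.

\emph{Step 2: a bounded comparison point.} Divide the matrix in \eqref{eq:tame} by $\eta$. This gives a scaling $x=(a,b)$ with
\begin{equation*}
\Psi(x)\le n/\eta,\qquad0\le F(x)\le\log|\det M|+\ell(x)+\eps n.
\end{equation*}
Give row $i$ the height $a_i$ and column $j$ the height $-b_j$, so that $\theta_{ij}$ is a difference of heights. Suppose that two consecutive heights differ by more than $\Lambda$. No position of $\me$ joins a row above this gap to a column below it, because its weight would exceed $e^{\Lambda-W}=4B/\tau>n/\eta$. Since $\me$ contains the diagonal, there are at least as many columns as rows above the gap. So $\ell$ does not decrease if we lower all heights above the gap until it has length $\Lambda$.

Do this for every such gap, and call the result $x^*$. The entries of $N$ that change keep their phases, and they have modulus at most $e^{W-\Lambda}\le\tau$ before and after. Their total change is thus at most $\tau m\le\gamma$. Using \eqref{eq:lip}, we obtain
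\begin{equation}
\label{eq:star}
\begin{gathered}
\Phi(x^*)\le\log|\det M|+3\eps n,\qquad\Psi(x^*)\le n/\eta+\gamma,\\
\ell(x^*)\ge-\log|\det M|-\eps n,\qquad|\theta^*_e|\le2n\Lambda,
\end{gathered}
\end{equation}
where $\theta^*\equiv\theta(x^*)$. Together with \eqref{eq:tau} and \eqref{eq:global}, the last bound gives
\begin{equation}
\label{eq:additive}
2\tau\sum_e|\theta^t_e-\theta^*_e|\le\gamma\qquad\text{for all }t.
\end{equation}

\emph{Step 3: the initial distance.} Put $\mathcal B_t\equiv\mathcal B(x^*,x_t)$. Let $f$ be the vector returned with $x_0$. It has the same marginals as $\iota$, so
\begin{equation*}
\mathcal B_0=\Psi(x^*)-\Psi(x_0)+\ell(x_0)-\ell(x^*)-\ip{w^0-f}{\theta^*-\theta^0}.
\end{equation*}
We have $\ell(x_0)+\log|\det M|\le F(x_0)\le\Psi(x_0)/2$. So \eqref{eq:star} gives $\ell(x_0)-\ell(x^*)\le\Psi(x_0)/2+\eps n$. By \eqref{eq:l1}, \eqref{eq:global} and \eqref{eq:additive}, the inner product has modulus at most $2\gamma(\mathcal B_0+\Psi(x_0))+\gamma$. Therefore
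\begin{equation*}
(1-2\gamma)\mathcal B_0\le n/\eta+\eps n+2\gamma\le2n/\eta,
\end{equation*}
and $\mathcal B_0\le Bn$.

\emph{Step 4: one iteration.} Put $\mathcal B'\equiv\mathcal B(x_{t+1},x_t)$ and $g\equiv g(x_t)$. The two parts of Lemma \ref{lem:smooth} give
\begin{equation}
\label{eq:descent}
\Phi(x_{t+1})-\Phi(x^*)\le\ip g{\theta^{t+1}-\theta^*}+(B+1)\mathcal B'.
\end{equation}
Let $f$ now be the vector returned with $x_{t+1}$, and let $r\equiv(w^{t+1}-f)+(y^t-\bar y^t)$. Since $f$ and $y^t$ have the same marginals, so do $g/(2B)$ and $w^t-w^{t+1}+r$. Hence
\begin{align}
\frac{\ip g{\theta^{t+1}-\theta^*}}{2B}
&=\ip{w^{t+1}-w^t}{\theta^*-\theta^{t+1}}+\ip r{\theta^{t+1}-\theta^*}\nonumber\\
&=\mathcal B_t-\mathcal B_{t+1}-\mathcal B'+\ip r{\theta^{t+1}-\theta^*},
\label{eq:three}
\end{align}
where the second line follows from the definition of $\mathcal B$.

By \eqref{eq:global} and \eqref{eq:yerror}, $|r_e|\le2\gamma w^{t+1}_e+\gamma w^t_e+2\tau$. For the term with $w^t_e$, we use $|\theta^{t+1}_e-\theta^*_e|\le|\theta^{t+1}_e-\theta^t_e|+|\theta^*_e-\theta^t_e|$. Then \eqref{eq:l1} and \eqref{eq:additive} give
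\begin{equation}
\label{eq:residual}
|\ip r{\theta^{t+1}-\theta^*}|\le2\gamma(\mathcal B_{t+1}+Bn)+\gamma(\mathcal B'+\mathcal B_t+2Bn)+\gamma.
\end{equation}
We combine \eqref{eq:descent}, \eqref{eq:three} and \eqref{eq:residual}. The coefficient of $\mathcal B'$ is $-1+\gamma+(B+1)/(2B)<0$, so
\begin{equation}
\label{eq:recursion}
\frac{\Phi(x_{t+1})-\Phi(x^*)}{2B}\le(1+\gamma)\mathcal B_t-(1-2\gamma)\mathcal B_{t+1}+5\gamma Bn.
\end{equation}

\emph{Step 5: conclusion.} Suppose that $\Phi(x_{t+1})>\Phi(x^*)+\eps n$ for all $t<T$. The left side of \eqref{eq:recursion} then exceeds $\eps n/(2B)=16\gamma Bn$. If $\mathcal B_t\le Bn$, we get
\begin{equation*}
(1-2\gamma)(\mathcal B_{t+1}-\mathcal B_t)\le(3+5-16)\gamma Bn,
\end{equation*}
so $\mathcal B_{t+1}\le\mathcal B_t-8\gamma Bn$. By Step 3 and induction, $\mathcal B_T<0$, which is impossible. Together with \eqref{eq:star}, this proves \eqref{eq:goal}.
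\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

If $n\le(d/\eps\sigma)^{c_0}$ for a large absolute constant $c_0$, Gaussian elimination runs within \eqref{eq:time}. Assume that $n$ is larger.

One flow computation finds a perfect matching of rows and columns among the nonzero entries, or shows that there is none. In the second case, $\det A=0$. In the first case, we permute the matching onto the diagonal and condition on its entries. The matching is chosen from the nonzero positions alone, so the other entries still have the form \eqref{eq:noise}. We then apply Theorem \ref{thm:scaling} and Proposition \ref{prop:smp} with $\eps/5$ in place of $\eps$. The total failure probability is at most $e^{-\eps n/20}+2n^{-3}\le1/n$. \qed

\section{Matrix spectrum via the SMP-method}
\label{sec:spectrum}

We prove Theorem \ref{thm:spectrum} by sampling the potential $U$ in \eqref{eq:girko}.

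\subsection{Reduction to a grid}

Schur's inequality gives $\int|z|^2d\mu_A\le\|A\|_F^2/n\le4$. Let $h\equiv\eps/16$, and let $\psi$ be the centered cubic B-spline. It is a nonnegative $C^2$ function supported on $[-2,2]$ whose integer translates sum to one. For each point $\omega$ of the grid $h(\mathbb Z+\mathrm i\mathbb Z)$, put
\begin{equation*}
\chi_\omega(z)\equiv\psi\Bigl(\frac{\re(z-\omega)}h\Bigr)\psi\Bigl(\frac{\operatorname{Im}(z-\omega)}h\Bigr),\qquad
p_\omega\equiv\int\chi_\omega\,d\mu_A.
\end{equation*}
The probability measure $\sum_\omega p_\omega\delta_\omega$ arises from $\mu_A$ by moving mass a distance of at most $2\sqrt2h\le\eps/4$. Its second moment is therefore at most $9$. Moving all its mass outside the disc of radius $L\equiv36/\eps$ to the origin costs at most $9/L=\eps/4$.

Suppose that we know the $p_\omega$ with $0<|\omega|\le L$ up to a total absolute error of $\eps/(8L)$. We give the remaining mass to the origin and pass to a nearest probability vector in $\ell^1$. Each of these two operations at most doubles the error. The resulting measure $\hat\mu$ satisfies
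\begin{equation*}
W_1(\hat\mu,\mu_A)\le\frac\eps4+\frac\eps4+L\cdot\frac\eps{2L}=\eps.
\end{equation*}
The disc contains $O(\eps^{-4})$ grid points. So it suffices to find each $p_\omega$ within $c_1\eps^6$, for a small absolute constant $c_1$.

\subsection{Sampling the potential}

Let $z$ be uniform on the square of side $4h$ that supports $\chi_\omega$. By \eqref{eq:girko},
\begin{equation}
\label{eq:sample}
p_\omega=\E_z\Bigl[\frac{8h^2}\pi\Delta\chi_\omega(z)\,U(z)\Bigr].
\end{equation}
The factor in front of $U(z)$ is bounded by an absolute constant. By Jensen's inequality,
\begin{equation*}
\E_ze^{|U(z)|}\le\E_z\int\bigl(|z-\lambda|+|z-\lambda|^{-1}\bigr)d\mu_A(\lambda)=O(1/\eps).
\end{equation*}
Bernstein's inequality now shows that $\eps^{-O(1)}\log(2n)$ samples in total estimate all the means \eqref{eq:sample} within $c_1\eps^6/2$, except with probability $1/(2n)$. It remains to evaluate $U$ at the sample points within $5\eps'$, where $\eps'$ is a small constant multiple of $\eps^6$.

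If $n\le(d/\eps\sigma)^{c_0}$, we again use Gaussian elimination. Otherwise, for $c_0$ large enough, there are at most $n$ sample points. They are independent of $A$. Each of them is at distance at least $e^{-n}$ from all diagonal entries of $A$, except with probability $O(n\eps^{-2}e^{-2n})$.

Condition on such a point $z$ and on the diagonal of $A$. The matrix $M=z-A$ has $W\le2n$ and satisfies the hypotheses of Theorem \ref{thm:scaling}. So it is $(\eta,\eps')$-tame with $\eta=2^{-13}\sigma(\eps'/d)^{5/2}$, except with probability $e^{-\eps'n/4}$. Proposition \ref{prop:smp} then gives $U(z)$ within $5\eps'$, except with probability $n^{-3}$. Summed over the sample points, these failure probabilities are at most $1/(2n)$. The total running time is \eqref{eq:time}. \qed

\section{The role of flows and noise}
\label{sec:limits}

\subsection{Two examples}

Every $\sigma$-perturbation of the adjacency matrix of a directed cycle has all its eigenvalues of modulus at least $1/2$. Deleting one arc makes the matrix nilpotent. If the deleted arc is chosen at random, an algorithm needs $\Omega(n)$ queries to the entries or adjacency lists to notice it. So, for fixed $d\ge2$, $\sigma$ and $\eps<1/4$, the time in Theorem \ref{thm:spectrum} is optimal up to the factor $n^{o(1)}$. This contrasts with undirected graphs, where the normalized spectrum can be estimated from a number of samples independent of $n$ \cite{cohensteiner}.

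Next, duplicate one node of a directed cycle of length $n-1$, together with its two arcs. Give one of the new arcs the weight $t-1$, and all other arcs the weight $1$. The characteristic polynomial is $z(z^{n-1}-t)$. Between $t=0$ and $t=2^{-(n-1)}$, all but one of the eigenvalues move by $1/2$. Without noise, the answer can thus depend on about $n$ binary digits of a single entry.

\subsection{Flows from spectra}

The flows in the SMP-method reflect a feature of the problem itself.

\begin{theorem}
\label{thm:converse}
For every $0<\alpha<1$ there are $\eps,\sigma>0$ such that the following holds. Let $H$ be a directed graph with $h$ nodes and arcs in total, and let $\nu$ be the largest number of node-disjoint paths from a set $V_1$ to a disjoint set $V_2$. Then $\nu$ can be found within a factor $1\pm\alpha$, with probability $1-O(h^{-1}\log h)$, from $O(\log h)$ calls to any algorithm with the accuracy guarantee of Theorem \ref{thm:spectrum}. The calls use $3$-sparse matrices of order $O_\alpha(h\log h)$, and the remaining work takes time $O_\alpha(h\log^2h)$.
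\end{theorem}

\begin{proof}
We may assume that $H$ has no self-loops or parallel arcs. A Bene\v s network \cite{benes} with at least $8h$ inputs and outputs is an acyclic graph of size $O(h\log h)$. In it, any set of inputs can be joined to any equally large set of outputs by node-disjoint paths.

Fix $k\le8h$ and a small $\beta>0$. Join the nodes of $V_2$ to distinct inputs of one Bene\v s network, and join distinct outputs of a second one to the nodes of $V_1$. Connect $k$ outputs of the first to $k$ inputs of the second through $k$ disjoint \textbf{long paths}, each with $l$ new nodes. The \textbf{core} consists of all other nodes and all arcs incident to them. Let $s=O(h\log h)$ be its number of nodes and arcs, and take $l=\lceil s/(\beta k)\rceil$. If the whole graph has $n$ nodes, then $s\le\beta n$ and $(1-\beta)n\le kl\le n$.

Let $A$ be a $\sigma$-perturbation of the adjacency matrix. There are at most $2n$ arcs, so $A/2$ is an admissible input with $d=3$. Put $\nu'\equiv\min(\nu,k)$. We show that $n^{-1}\sum_i|\lambda_i|$ is close to $\nu'/k$.

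The $j$th elementary symmetric function $\mathsf e_j$ of the eigenvalues is a signed sum of the weights of the families of disjoint cycles that cover $j$ nodes. Such a family uses at most $\nu'$ long paths, because each of them is followed by a crossing of $H$ from $V_1$ to $V_2$. So at most $j_1\equiv\min(n,\nu'l+s)$ eigenvalues are nonzero. The arcs outside the core form a matrix of norm at most $1+\sigma$, and the core arcs form a matrix of trace norm at most $(1+\sigma)s$. Weyl's inequality between eigenvalues and singular values gives
\begin{equation}
\label{eq:convupper}
\sum_i|\lambda_i|\le(1+\sigma)(j_1+s)\le\nu'l+(\sigma+3\beta)n.
\end{equation}

If $\nu'\ge1$, the Bene\v s networks provide a family that uses $\nu'$ long paths. Let it cover $j\ge\nu'l$ nodes, and let $S$ be its set of core arcs. A cycle that enters a long path must traverse it, so this is the only family that covers $j$ nodes and contains $S$. Hence $|\mathcal D_S\mathsf e_j|\ge(1-\sigma)^j$. By Lemma \ref{lem:moment} and Markov's inequality, $|\mathsf e_j|\ge(1-\sigma)^j(e\kappa)^{-2s}$, except with probability $e^{-s}$. On the other hand, Maclaurin's inequality and $j_1-j\le\beta n$ give
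\begin{equation*}
|\mathsf e_j|\le\binom{j_1}j\Bigl(\frac1{j_1}\sum_i|\lambda_i|\Bigr)^j
\le\Bigl(\frac e\beta\Bigr)^{\beta n}\Bigl(\frac1j\sum_i|\lambda_i|\Bigr)^j.
\end{equation*}
With $\beta'\equiv\beta\log(e^3\kappa^2/\beta)$, we obtain
\begin{equation}
\label{eq:convlower}
\sum_i|\lambda_i|\ge(1-\sigma)je^{-\beta'n/j}\ge\nu'l-(\sigma+\beta')n.
\end{equation}
The resulting lower bound is trivial if $\nu'=0$.

The function $|z|$ is $1$-Lipschitz. Choosing first $\eps$ and $\sigma$, and then $\beta$, small enough, we see from \eqref{eq:convupper} and \eqref{eq:convlower} that one call gives $\min(\nu/k,1)$ within $\alpha/10$. Try $k=1,2,4,\dots$ and stop at the first estimate that is at most $1/2$. This happens for some $k\le8h$. If $k=1$, then $\nu=0$. Otherwise $1/5\le\nu/k<1$, and $k$ times the estimate is within $\alpha\nu$ of $\nu$.
\end{proof}

\section{Conclusion}

For sparse matrices with noisy entries, the change that non-symmetry forces on message passing is a scaling of rows and columns. The scaling cannot be found locally, but each determinant needs only a number of minimum-cost flows that does not depend on the size of the network, apart from repetitions to reduce the failure probability. This gives the eigenvalue distribution in almost linear time. The polynomial in \eqref{eq:time} has a large degree, and we make no claim about practical performance.

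Our results relate to earlier work as follows:
\begin{itemize}
\item Cavity equations for non-symmetric matrices are known for tree-like networks \cite{rogers,metz} and for some networks built from short cycles \cite{bolle}. They presume that the resolution in \eqref{eq:herm} can be removed. Limit laws have been proved for particular ensembles, including sparse matrices with independent identically distributed entries \cite{sah}, random regular digraphs \cite{he}, and variance profiles with small entries \cite{hansong}. Theorem \ref{thm:scaling} concerns a single, arbitrary network.

\item Dense Gaussian noise justifies Hermitization without any scaling \cite{sniady,guionnet}, and noise at random positions regularizes the pseudospectrum \cite{shah}. Both add edges to the network. Dense noise, for instance, erases the difference between the path and the cycle. Under \eqref{eq:noise}, an acyclic network stays nilpotent.

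\item Diagonal similarities appear in physics as imaginary gauge transformations \cite{hatano}. For periodic lattices, Wang, Song and Wang \cite{wang} proposed to obtain the spectrum by minimizing over a constant imaginary gauge field. Our potential is in the same spirit, with one variable for each row and each column.

\item Optimal diagonal scaling and componentwise conditioning were studied in \cite{bauer,rump,cheung}. The relevant bounds there lose powers of $n$. Theorem \ref{thm:scaling} controls the bulk of the singular values at a resolution independent of $n$.

\item Fast estimates of logarithmic determinants were known under diagonal dominance \cite{hunter}, or with a running time that grows with the condition number \cite{hanmalioutov}. For permanents of nonnegative matrices, scaling gives a factor $e^n$ \cite{linial}. Dong and Jain \cite{dong} recently reached $(1+\eps)^n$ in deterministic polynomial time, also by scaling and convex minimization.
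\end{itemize}

We leave the following questions open:
\begin{itemize}
\item Can the dependence on $d$ be made linear? This would cover dense matrices in time $n^{2+o(1)}$.
\item Can the dependence on $1/\sigma$ be made polylogarithmic?
\item Does a version of Theorem \ref{thm:scaling} hold when the only randomness is the deletion of edges, as in directed percolation? The bound \eqref{eq:kappa} fails for such weights.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{cantwell} G. T. Cantwell and M. E. J. Newman, Message passing on networks with loops, Proc. Natl. Acad. Sci. USA \textbf{116}, 23398 (2019).

\bibitem{kirkley} A. Kirkley, G. T. Cantwell, and M. E. J. Newman, Belief propagation for networks with loops, Sci. Adv. \textbf{7}, eabf1211 (2021).

\bibitem{hacknib} P. Hack, Belief propagation for networks with loops: The neighborhoods-intersections-based method, arXiv:2506.13791 (2025).

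\bibitem{hack} P. Hack, Percolation and matrix spectrum through NIB message passing, arXiv preprint (September 2025).

\bibitem{weisse} A. Wei\ss e, G. Wellein, A. Alvermann, and H. Fehske, The kernel polynomial method, Rev. Mod. Phys. \textbf{78}, 275 (2006).

\bibitem{cohensteiner} D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant, Approximating the spectrum of a graph, in \emph{Proc. KDD} (2018).

\bibitem{braverman} V. Braverman, A. Krishnan, and C. Musco, Sublinear time spectral density estimation, in \emph{Proc. STOC} (2022).

\bibitem{musco} C. Musco, C. Musco, R. Shah, J. Urschel, and N. West, Spectral density estimation for normal matrices, arXiv:2605.31430 (2026).

\bibitem{girko} V. L. Girko, Circular law, Theory Probab. Appl. \textbf{29}, 694 (1985).

\bibitem{rogers} T. Rogers and I. P\'erez Castillo, Cavity approach to the spectral density of non-Hermitian sparse matrices, Phys. Rev. E \textbf{79}, 012101 (2009).

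\bibitem{metz} F. L. Metz, I. Neri, and T. Rogers, Spectral theory of sparse non-Hermitian random matrices, J. Phys. A \textbf{52}, 434003 (2019).

\bibitem{banks} J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. \textbf{23}, 1959 (2023).

\bibitem{spielman} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, J. ACM \textbf{51}, 385 (2004).

\bibitem{sankar} A. Sankar, D. A. Spielman, and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. \textbf{28}, 446 (2006).

\bibitem{anari} N. Anari and S. Oveis Gharan, A generalization of permanent inequalities and applications in counting and optimization, in \emph{Proc. STOC} (2017).

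\bibitem{straszak} D. Straszak and N. K. Vishnoi, Real stable polynomials and matroids: Optimization and counting, in \emph{Proc. STOC} (2017).

\bibitem{gurvits} L. Gurvits, Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all, Electron. J. Combin. \textbf{15}, R66 (2008).

\bibitem{wagner} D. G. Wagner, Multivariate stable polynomials: Theory and applications, Bull. Amer. Math. Soc. \textbf{48}, 53 (2011).

\bibitem{aizenman} M. Aizenman and S. Molchanov, Localization at large disorder and at extreme energies: An elementary derivation, Commun. Math. Phys. \textbf{157}, 245 (1993).

\bibitem{hutchinson} M. F. Hutchinson, A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines, Commun. Stat. Simul. Comput. \textbf{18}, 1059 (1989).

\bibitem{chen} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in \emph{Proc. FOCS} (2022).

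\bibitem{bernstein} A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, in \emph{Proc. FOCS} (2022).

\bibitem{bauschke} H. H. Bauschke, J. Bolte, and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications, Math. Oper. Res. \textbf{42}, 330 (2017).

\bibitem{lu} H. Lu, R. M. Freund, and Y. Nesterov, Relatively smooth convex optimization by first-order methods, and applications, SIAM J. Optim. \textbf{28}, 333 (2018).

\bibitem{benes} V. E. Bene\v s, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic} (Academic Press, 1965).

\bibitem{bolle} F. L. Metz, I. Neri, and D. Boll\'e, Spectra of sparse regular graphs with loops, Phys. Rev. E \textbf{84}, 055101 (2011).

\bibitem{sah} A. Sah, J. Sahasrabudhe, and M. Sawhney, The limiting spectral law for sparse iid matrices, arXiv:2310.17635 (2023).

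\bibitem{he} Y. He and J. Huang, The oriented Kesten--McKay law for random regular digraphs, arXiv:2609.05297 (2026).

\bibitem{hansong} Y. Han and Z. Song, A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices, arXiv:2611.25547 (2026).

\bibitem{sniady} P. \'Sniady, Random regularization of Brown spectral measure, J. Funct. Anal. \textbf{193}, 291 (2002).

\bibitem{guionnet} A. Guionnet, P. M. Wood, and O. Zeitouni, Convergence of the spectral measure of non-normal matrices, Proc. Amer. Math. Soc. \textbf{142}, 667 (2014).

\bibitem{shah} R. Shah, N. Srivastava, and E. Zeng, Sparse pseudospectral shattering, arXiv:2411.19926 (2024).

\bibitem{hatano} N. Hatano and D. R. Nelson, Localization transitions in non-Hermitian quantum mechanics, Phys. Rev. Lett. \textbf{77}, 570 (1996).

\bibitem{wang} H.-Y. Wang, F. Song, and Z. Wang, Amoeba formulation of non-Bloch band theory in arbitrary dimensions, Phys. Rev. X \textbf{14}, 021011 (2024).

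\bibitem{bauer} F. L. Bauer, Optimally scaled matrices, Numer. Math. \textbf{5}, 73 (1963).

\bibitem{rump} S. M. Rump, Ill-conditioned matrices are componentwise near to singularity, SIAM Rev. \textbf{41}, 102 (1999).

\bibitem{cheung} D. Cheung and F. Cucker, Smoothed analysis of componentwise condition numbers for sparse matrices, IMA J. Numer. Anal. \textbf{35}, 74 (2015).

\bibitem{hunter} T. Hunter, A. El Alaoui, and A. Bayen, Computing the log-determinant of symmetric, diagonally dominant matrices in near-linear time, arXiv:1408.1693 (2014).

\bibitem{hanmalioutov} I. Han, D. Malioutov, and J. Shin, Large-scale log-determinant computation through stochastic Chebyshev expansions, in \emph{Proc. ICML} (2015).

\bibitem{linial} N. Linial, A. Samorodnitsky, and A. Wigderson, A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents, Combinatorica \textbf{20}, 545 (2000).

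\bibitem{dong} D. Dong and V. Jain, A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix, arXiv:2609.11049 (2026).

\end{thebibliography}

\end{document}
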